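# Antithetic Integral Control of Unimolecular Networks in Random Environments: Ergodicity Threshold, and Tracking Exponent under Markov Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Briat and Khammash for antithetic integral control of uncertain unimolecular networks require constant rates, stability at every admissible rate vector, and a conservative bound on the set-point. We let the rates follow any stationary ergodic process in a compact set of positive vectors. The network may be unstable at each of these vectors. If it is output-controllable and stable in the mean, then for all gains the closed loop is ergodic exactly when the set-point exceeds the open-loop mean output, and the mean output then converges to the set-point. When every species is produced in open loop, both hypotheses are also necessary for ergodicity with finite means. For finite Markov environments, the stability and set-point conditions form a linear program. If, in addition, every species can be produced and influences the output, the best polynomial decay exponent of the tracking error is exactly $p^*-1$, where $p^*$ is the order at which the open-loop linear dynamics lose moment stability. In that setting, one mode with a positive growth rate rules out exponential convergence.

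Keywords. *Stochastic reaction networks; Antithetic integral control; Random environments; Ergodicity; Windup*

## 1 Introduction

The antithetic integral controller of Briat, Gupta and Khammash [1] steers the mean count of a species $X_\ell$ to a set-point $\mu/\theta$. Consider a unimolecular network with characteristic matrix $A$ and offset vector $b$. They prove ergodicity and tracking for all gains when the closed loop is irreducible, $A$ is Hurwitz stable, the network is output-controllable, and

$$\frac{\mu}{\theta}>\frac{v^Tb}{\alpha v_\ell}\quad\text{for some } v>0,\ \alpha>0\text{ with } v^T(A+\alpha I)\le0.\tag{1}$$

Briat and Khammash [2] carried this theorem over to interval, robust, sign and structural uncertainty, and treated delays in [3]. In [2] the rates are unknown but constant, and every member of the uncertain family must be stable.

In cells, the rates themselves fluctuate [4]. Networks in a random environment were studied by Cappelletti, Pal Majumder and Wiuf [5] and by Cappelletti, Howells and Xu [6], who showed that switching can create or destroy stability. Those results concern linear or asymptotically linear kinetics, whereas the controller contains a quadratic reaction. For the deterministic closed loop with a constant Hurwitz matrix, Wafi, de Oliveira and Sontag [7] recently proved that all solutions are bounded.

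Our aim is to replace the control theorems of [2] by an exact criterion that allows random rates, and to find the speed of tracking. Throughout, the network is unimolecular, and its rates stay in a compact set of positive vectors and are not influenced by the molecular counts.

The first main result, Theorem 9, covers every stationary ergodic environment, with no Markov, mixing or irreducibility assumption. Hurwitz stability is replaced by stability in the mean, which can hold even if the network is unstable at every instant. Condition (1) is replaced by the necessary condition $\mu/\theta>m_0$, where $m_0$ is the open-loop mean output. The closed-loop conclusions of [2] follow by taking constant environments.

The second main result, Theorem 15, concerns finite Markov environments. Here the criterion is a linear program together with a path condition. When every species can be produced and influences the output, we also determine the decay exponent of the tracking error. It does not depend on the gains, the admissible set-point or the initial state. The mechanism is windup: an unstable phase can create $n$ molecules in a time of order $\log n$, but the controller needs a time of order $n$ to remove the sensing molecules they leave behind. Power-law bursts in random linear systems are classical [8, 9]. We know of no earlier analysis of their effect on this controller. One consequence is that open-loop ergodicity, the hypothesis used in [1, 2], no longer suffices when the rates fluctuate.

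**Outline.** Section 2 describes the model and Section 3 defines the properties of interest. Stationary environments are treated in Section 4 and Markov environments in Section 5. Section 6 contains two examples.

**Notations.** We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $|M|$ for the sum of the absolute values of the entries of $M$. Vector and matrix inequalities are entrywise. The $L^p$ norm is $\|\cdot\|_p$ and the total variation distance is $\|\cdot\|_{TV}$. The positive constants $c,C$ may change from line to line. They depend neither on the realization of the environment nor on the initial state. Constants hidden in $O(\cdot)$ may depend on the initial state.

## 2 Preliminaries

### 2.1 Unimolecular networks with random rates

The network has species $X_1,\dots,X_d$ and $K$ mass-action reactions, each with at most one reactant molecule. For a rate vector $\rho$, the drift at the state $x$ is $A(\rho)x+b(\rho)$, where $A(\rho)$ is Metzler and $b(\rho)\ge0$.

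The *environment* is a probability space with a jointly measurable, measure-preserving, ergodic flow $\omega\mapsto\omega_t$, $t\in\mathbb R$. The rate vector at time $t$ is $\rho(\omega_t)$, where $\rho$ is measurable with values in a compact set $\mathcal P\subset\mathbb R^K_{>0}$. We write $A(t)$ and $b(t)$ for the resulting processes. The environment is *Markov* if $\omega$ is the path of a stationary irreducible continuous-time chain $\sigma(t)$ on a finite set of modes and the rates are a function of $\sigma(t)$.

Let $\Phi(t,s)$ be the transition matrix of $\dot x=A(t)x$. Let $A^-,b^-$ be the entrywise minima and $A^+$ the entrywise maximum over $\mathcal P$. Then

$$0\le e^{A^-(t-s)}\le\Phi(t,s)\le e^{A^+(t-s)},\qquad t\ge s.\tag{2}$$

### 2.2 Antithetic integral control

The controller of [1] has constant parameters $\mu,\theta,\eta,k>0$. Its reference, measurement, comparison and actuation reactions are

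$$\emptyset\xrightarrow{\mu}Z_1,\qquad X_\ell\xrightarrow{\theta}X_\ell+Z_2,\qquad Z_1+Z_2\xrightarrow{\eta}\emptyset,\qquad Z_1\xrightarrow{k}Z_1+X_1 .$$

Given $\omega$, the closed loop $Y=(X,Z_1,Z_2)$ is a time-inhomogeneous Markov chain on $\mathbb Z_{\ge0}^{d+2}$ with kernels $P^\omega_{s,t}$. For an initial state $y=(x,z_1,z_2)$, we write $\mathbb E^\omega_y$ for the expectation given $\omega$, and $\mathbb E_y$ when $\omega$ is averaged as well.

### 2.3 Construction and mean equations

The *family* of a molecule consists of the molecule, its descendants under the first-order reactions of the network, and the measurements they trigger. Given $\omega$, distinct families are independent and are unaffected by the controller.

We build the closed loop from independent Poisson processes for the zeroth-order reactions and two Poisson measures of unit intensity on $\mathbb R_{\ge0}^2$. Each point $(t,u)$ of the first measure carries its own family, and is an actuation if $u\le kZ_1(t-)$. A point of the second is a comparison if $u\le\eta Z_1(t-)Z_2(t-)$. If $N_r,N_m,N_c$ count the reference, measurement and comparison firings, then

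$$Z_1(t)=z_1+N_r(t)-N_c(t),\qquad Z_2(t)=z_2+N_m(t)-N_c(t).\tag{3}$$

A family is a branching process with bounded rates and bounded offspring. On a bounded time interval, its size and its number of measurements therefore have moments of all orders, uniformly in $\omega$. Since $Z_1\le z_1+N_r$, the closed loop does not explode and has finite moments at finite times. Its mean satisfies

$$\mathbb E^\omega_yX(t)=\Phi(t,0)x+\int_0^t\Phi(t,s)\big(b(s)+ke_1\mathbb E^\omega_yZ_1(s)\big)\,ds.\tag{4}$$

## 3 Notions of output-controllability, stability and ergodicity in a random environment

Draw an edge $i\to j$ when $i\ne j$ and $A_{ji}(\rho)>0$. This graph is the same for all $\rho\in\mathcal P$ and for $A^-$. We say that $i$ *leads to* $j$ if there is a path from $i$ to $j$, possibly of length zero. Equivalently, $e_j^Te^{A^-t}e_i>0$ for all $t>0$.

**Definition 1.** The network is *output-controllable* if $1$ leads to $\ell$. A species is

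- *fed* if some product of a zeroth-order reaction of the network leads to it;
- *accessible* if it is fed or $1$ leads to it;
- *observed* if it leads to $\ell$.

This is the graph form of output-controllability used in [2]. If the open loop is irreducible on the whole lattice, all species are fed. If the closed loop is, all species are accessible.

**Definition 2.** The network is *mean stable* if $\int_0^\infty\mathbb E|\Phi(t,0)|\,dt<\infty$. Its *basal mean* is

$$m_0:=\mathbb E\int_{-\infty}^0e_\ell^T\Phi(0,s)b(s)\,ds=\mathbb E\int_0^\infty e_\ell^T\Phi(t,0)b(0)\,dt .$$

We put $\delta:=\mu-\theta m_0$. By (2), $|\Phi(t,0)|\le C\int_{t-1}^t|\Phi(s,0)|ds$ for $t\ge1$. Mean stability therefore implies $\mathbb E|\Phi(t,0)|\to0$.

**Definition 3.** A *stationary regime* is a measurable family of probability laws $\pi_\omega$ such that, for each $t\ge0$, $\pi_\omega P^\omega_{0,t}=\pi_{\omega_t}$ almost surely. The closed loop is *ergodic* if it has a stationary regime such that, for almost every $\omega$ and every $y$,

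$$\|P^\omega_{0,t}(y,\cdot)-\pi_\omega P^\omega_{0,t}\|_{TV}\to0 .$$

We write $\mathbb E_\pi$ for the expectation in a stationary regime, averaged over $\omega$. For constant rates, Definition 3 is the usual one. In general, ergodicity and stationarity of the environment give

$$\|P^\omega_{-t,0}(y,\cdot)-\pi_\omega\|_{TV}\to0\quad\text{in probability.}\tag{5}$$

Thus $\pi_\omega$ depends only on the past of the environment, and the law of $Y(t)$ converges to $\mathbb E\pi_\omega$.

## 4 Results for stationary environments

### 4.1 Preliminary results

The first lemma bounds the actuating species without any stability assumption. It is a stochastic counterpart of the observation in [7] that a large value of $z_1$ causes its own removal.

**Lemma 4.** *If the network is output-controllable, then for every $p\ge1$ there are $c,C>0$ such that, for all $\omega$, $y$ and $t\ge0$,*

$$\big(\mathbb E^\omega_yZ_1(t)^p\big)^{1/p}\le C(1+e^{-ct}z_1).$$

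*Proof.* There is a path from $1$ to $\ell$, and the rates are bounded above and below. Hence the family of an $X_1$ molecule triggers a measurement within one time unit with probability at least some $\gamma>0$, whatever $\omega$ and the birth time. Let $n=z_1$ and $\varepsilon=\min(1/2,\gamma k/8)$. Consider two events.

- At least $2\varepsilon n$ points of the actuation measure in $[0,1]\times[0,kn/2]$ carry a family that triggers a measurement within one time unit.
- The comparison measure has at least $\varepsilon n$ points in $(2,3]\times[0,\eta\varepsilon n^2/2]$.

The first count is Poisson with mean at least $4\varepsilon n$, and the second is Poisson with mean $\eta\varepsilon n^2/2$. So both events have probability tending to one as $n\to\infty$, uniformly in $\omega,x,z_2$.

Suppose that both occur and that $N_c(3)<\varepsilon n$. By (3), $Z_1\ge n/2$ on $[0,3]$, so all the points of the first event are actuations. Then $N_m(2)\ge2\varepsilon n$ and $Z_2\ge\varepsilon n$ on $[2,3]$. All the points of the second event are then comparisons, which contradicts $N_c(3)<\varepsilon n$.

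Thus $Z_1(3)\le(1-\varepsilon)n+N_r(3)$ with probability tending to one, and $Z_1(3)\le n+N_r(3)$ always. This gives $\|Z_1(3)\|_p\le(1-\varepsilon/2)z_1+C$ for all $y$ and $\omega$. Iterate this inequality using the Markov property. Between multiples of $3$, the increase of $Z_1$ is at most that of $N_r$. ◇

**Lemma 5.** *Let the network be output-controllable and mean stable. For each finite set $F$ and each $t_1\ge1$, there is $\varepsilon>0$ such that $P^\omega_{s,s+t}(y,0)\ge\varepsilon$ for all $\omega$, $s$, $y\in F$ and $t\in[1,t_1]$.*

*Proof.* The family of an $X_i$ molecule has mean size $\mathbb E|\Phi(t,0)e_i|<1$ for large $t$. Some finite sequence of first-order reactions therefore eliminates it.

From $y$, fire one reference reaction, one actuation, and the reactions along a path from $1$ to $\ell$. Fire measurements until $Z_2\ge Z_1$, and eliminate all network molecules. Then fire reference reactions until $Z_1=Z_2$, and comparisons until the state is $0$. Along this finite sequence, the required propensities are bounded below and the total propensity is bounded above, uniformly in $\omega$. This gives the bound. ◇

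### 4.2 Necessary conditions

For a stationary regime $\pi$, let $\zeta(\omega)$ be the mean of $z_1$ under $\pi_\omega$, and put

$$\bar x:=\int_0^\infty\mathbb E\big[\Phi(u,0)\big(b(0)+ke_1\zeta(\omega)\big)\big]\,du .$$

We have $\zeta>0$ almost surely, because the reference reaction can fire from every state.

**Proposition 6.** *Let $\pi$ be a stationary regime.*

*(a) The network is output-controllable, $\mathbb E_\pi X\ge\bar x$, and $\mathbb E_\pi X_\ell=\mu/\theta>m_0$.*

*(b) If all species are observed, then $\mathbb E_\pi|X|<\infty$.*

*(c) If $\mathbb E_\pi|X|<\infty$, the network is mean stable in each of two cases: (i) all species are fed; (ii) the environment is Markov, all species are accessible, and $\pi_\omega$ depends only on the past of $\sigma$.*

*Proof.* (a) In the stationary regime, the law of $D(t)=Z_1(t)-Z_2(t)=D(0)+N_r(t)-N_m(t)$ does not depend on $t$. If $1$ did not lead to $\ell$, then $N_r$ would be independent of $(D(0),N_m)$. Every value of $D(t)$ would have probability at most $\max_i\mathbb P(N_r(t)=i)$, which tends to zero. This is impossible.

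Let $\chi_M$ be truncation to $[-M,M]$. The variable $\chi_M(D(1))-\chi_M(D(0))$ has mean zero. As $M\to\infty$, its positive and negative parts increase to those of $D(1)-D(0)$, and the positive part is at most $N_r(1)$. So $D(1)-D(0)$ is integrable with mean zero. This means $\theta\,\mathbb E_\pi X_\ell=\mu$.

Average (4) over $\pi_\omega$ and $\omega$, drop the first term, and let $t\to\infty$. This gives $\mathbb E_\pi X\ge\bar x$. Finally $\mu/\theta\ge\bar x_\ell>m_0$, because $\zeta>0$ and $e_\ell^T\Phi(u,0)e_1>0$ for $u>0$.

(b) By (2) and (4), $\mu/\theta\ge e_\ell^Te^{A^-}\mathbb E_\pi X$, and the row $e_\ell^Te^{A^-}$ is positive.

(c) In case (i), put $f=b^-$. In case (ii), $\zeta$ and $\Phi(u,0)$ are independent given $\sigma(0)$, and $\mathbb E[\zeta\mid\sigma(0)]\ge c>0$. We then put $f=b^-+kce_1$. In both cases $\int_0^\infty\mathbb E\Phi(u,0)f\,du\le\bar x<\infty$ and $e^{A^-}f>0$. Since $\Phi(u+1,0)f\ge\Phi(u+1,1)e^{A^-}f$, mean stability follows by stationarity. ◇

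### 4.3 Ergodicity of the closed loop

In this subsection the network is output-controllable and mean stable, and $\delta>0$. We first use the balance (3) to show that the process spends a positive fraction of its time in a finite set.

**Lemma 7.** *There are a finite set $F$ and $c_0>0$ such that, for almost every $\omega$ and every $y$,*

$$\liminf_{T\to\infty}\frac1T\int_0^TP^\omega_{0,t}(y,F)\,dt\ge c_0 .$$

*Proof.* The processes

$$w(t):=\int_t^\infty\Phi(u,t)^Te_\ell\,du,\qquad G(t):=\int_t^\infty|\Phi(u,t)|\,du$$

are stationary and integrable, and $\mathbb E[w(0)^Tb(0)]=m_0$. Fix $\omega$ such that $G(0)<\infty$ and Birkhoff's theorem holds for $G$, $w^Tb$ and $w_11_{\{w_1>R\}}$, $R\in\mathbb N$. Write $\langle f\rangle_T=T^{-1}\int_0^T\mathbb E^\omega_yf(Y(t))\,dt$.

By Lemma 4, $\mathbb E^\omega_yZ_1(t)\le\mathbb E^\omega_yZ_1(t)^2\le C_0$ for large $t$, with $C_0$ independent of $y$ and $\omega$. Integrating (4) gives

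$$T\langle|x|\rangle_T\le G(0)|x|+\int_0^TG(s)\big(|b(s)|+k\mathbb E^\omega_yZ_1(s)\big)ds .$$

Also $\eta T\langle z_1z_2\rangle_T=\mathbb E^\omega_yN_c(T)\le z_1+\mu T$. Hence

$$\limsup_{T\to\infty}\langle|x|+z_1^2+z_1z_2\rangle_T\le C.\tag{6}$$

Next, (3) and (4) give

$$\mathbb E^\omega_yZ_1(T)\ge z_1-z_2+\mu T-\theta w(0)^Tx-\theta\int_0^T\big(w(s)^Tb(s)+kw_1(s)\mathbb E^\omega_yZ_1(s)\big)ds .$$

The left side is bounded in $T$, so

$$\liminf_{T\to\infty}\frac{\theta k}{T}\int_0^Tw_1(s)\,\mathbb E^\omega_yZ_1(s)\,ds\ge\delta .$$

Choose $R\ge1$ with $\theta kC_0\,\mathbb E[w_1(0);w_1(0)>R]\le\delta/2$. Splitting the integral according to whether $w_1>R$ gives

$$\liminf_{T\to\infty}\langle z_1\rangle_T\ge\frac{\delta}{2\theta kR}.\tag{7}$$

For $F=\{y:|x|,z_1,z_2\le M\}$ we have the pointwise inequality

$$z_1\le M1_F(y)+\frac{z_1^2+z_1z_2}{M}+\frac{z_1^2+|x|}{2\sqrt M}.$$

By (6), for large $M$ the averages of the last two terms are eventually less than half the bound in (7). The claim follows with $c_0=\delta/(4\theta kRM)$. ◇

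The next proof uses averaging and coupling, in the manner usual for Markov chains in random environments [10].

**Proposition 8.** *The closed loop is ergodic, and $\mathbb E_yX(t)\to\mathbb E_\pi X<\infty$ for every $y$.*

*Proof. Existence of a regime.* Put $\pi^T_\omega=T^{-1}\int_0^TP^\omega_{-s,0}(0,\cdot)\,ds$. Along some sequence $T\to\infty$, each coordinate converges weakly in $L^2$ of the environment. The limit $\tilde\pi_\omega$ is a sub-probability measure. Stationarity, Lemma 7 and Fatou's lemma give $\mathbb E\tilde\pi_\omega(F)\ge c_0$.

For fixed $t$, we have $\pi^T_\omega P^\omega_{0,t}\le\pi^T_{\omega_t}+t/T$ in each coordinate. Keep finitely many terms of the sum on the left, pass to the weak limit, and then let the number of terms grow. This gives $\tilde\pi_\omega P^\omega_{0,t}\le\tilde\pi_{\omega_t}$ almost surely. Both sides have the same expected mass, so they are equal. The mass of $\tilde\pi_\omega$ is thus invariant under the flow, and hence is a positive constant. Normalizing gives a stationary regime $\pi$. By Lemma 5, $\pi_\omega(0)>0$ almost surely.

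*Convergence from $0$.* Given $\omega$, run two independent copies $Y,Y'$ with initial law $\pi_\omega$. After averaging over $\omega$, the sequence $(Y(n),Y'(n))_{n\ge0}$ is stationary on a countable set. By Poincaré's recurrence theorem, it returns to its initial value infinitely often. By Lemma 5, after each return both copies are at $0$ one time unit later, with a conditional probability whose positive lower bound depends only on that initial value. So the copies meet almost surely. Since $\pi_\omega(0)>0$, this remains true given $\omega$ and $Y(0)=0$. The coupling inequality proves the convergence in Definition 3 for $y=0$. By stationarity, it also holds for a start from $0$ at any integer time.

*Convergence from any state.* By Lemmas 5 and 7, for almost every $\omega$, the process started from any state at any integer time is at $0$ at some later integer time with probability at least a constant $c>0$. By Lévy's zero-one law, it visits $0$ at an integer time almost surely. Conditioning on the first such time proves ergodicity.

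*Convergence of the mean.* Let $\zeta_s(\omega)$ be the mean of $z_1$ under $P^\omega_{-s,0}(y,\cdot)$. By (4) and stationarity,

$$\mathbb E_yX(t)=\mathbb E\Phi(t,0)x+\int_0^t\mathbb E\big[\Phi(u,0)\big(b(0)+ke_1\zeta_{t-u}\big)\big]du .$$

By (5) and Lemma 4 with $p=2$, the variables $\zeta_s$ are uniformly bounded and converge to $\zeta$ in probability. Dominated convergence gives $\mathbb E_yX(t)\to\bar x<\infty$. Fatou's lemma gives $\mathbb E_\pi X\le\bar x$, and Proposition 6(a) gives the reverse inequality. ◇

### 4.4 Antithetic integral control in a stationary environment

**Theorem 9.** *Consider a unimolecular network whose rates form a stationary ergodic process in a compact subset of $\mathbb R^K_{>0}$. Fix any $\mu,\theta,\eta,k>0$, and consider two statements.*

*(a) The closed loop is ergodic and $\mathbb E_\pi|X|<\infty$.*

*(b) The network is output-controllable and mean stable, and $\mu/\theta>m_0$.*

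*Statement (b) implies (a), and implies $\mathbb E_yX_\ell(t)\to\mu/\theta$ for every initial state $y$. Conversely, ergodicity always implies output-controllability and $\mu/\theta>m_0$.*

*The two statements are equivalent if all species are fed, or if the environment is Markov and all species are accessible. If all species are observed, the condition $\mathbb E_\pi|X|<\infty$ can be omitted from (a).*

*Proof.* Combine Propositions 6 and 8. The dependence on the past required in Proposition 6(c) follows from (5). ◇

For constant rates, mean stability is Hurwitz stability, and $m_0=m_\ell$ with $m=-A^{-1}b\ge0$. Any pair $(v,\alpha)$ in (1) satisfies

$$v^Tb=-v^TAm\ge\alpha v^Tm\ge\alpha v_\ell m_0 .$$

So (1) implies $\mu/\theta>m_0$. Applying Theorem 9 to each member of an uncertain family recovers the interval, robust, sign and structural closed-loop guarantees of [2], without their irreducibility assumption.

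## 5 Results for Markov environments

Let $\sigma$ have generator $Q=(q_{\sigma\sigma'})$ and invariant law $\nu$. Write $A_\sigma,b_\sigma$ for the data in mode $\sigma$, and $\mathbb E_\sigma$ for the expectation given that the initial mode is $\sigma$. The process $\Xi=(\sigma,Y)$ is a time-homogeneous Markov chain, whose states we denote by $\xi=(\sigma,x,z_1,z_2)$.

### 5.1 Moment stability

For $p\ge0$, define

$$\Lambda(p):=\lim_{t\to\infty}\frac1t\log\max_\sigma\mathbb E_\sigma|\Phi(t,0)|^p,\qquad p^*:=\sup\{p>0:\Lambda(p)<0\}.$$

The limit exists by submultiplicativity and is finite by (2). For an integer $p\ge1$, let $A^{\oplus p}$ be the $p$-fold Kronecker sum of $A$, and put

$$\mathcal A_p:=\operatorname{diag}_\sigma(A_\sigma^{\oplus p})+Q^T\otimes I .$$

The following facts are standard for positive jump systems [11].

**Lemma 10.** *For integer $p\ge1$, $\Lambda(p)$ is the Frobenius eigenvalue of $\mathcal A_p$. The network is mean stable if and only if $\mathcal A_1$ is Hurwitz stable. In that case $p^*\in(1,\infty]$, and $\Lambda$ is negative on $(0,p^*)$ and positive on $(p^*,\infty)$. Moreover $m_0=\sum_\sigma\nu_\sigma w_\sigma^Tb_\sigma$, where the vectors $w_\sigma\ge0$ are the unique solution of*

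$$w_\sigma^TA_\sigma+\sum_{\sigma'}q_{\sigma\sigma'}w_{\sigma'}^T+e_\ell^T=0 .\tag{8}$$

*Proof.* The stacked matrices $\mathbb E[\Phi(t,0)^{\otimes p}1_{\{\sigma(t)=\sigma\}}]$ solve $\dot M=\mathcal A_pM$, whatever the initial mode. Hence $|e^{\mathcal A_pt}|=\sum_\sigma\mathbb E_\sigma|\Phi(t,0)|^p$, which proves the first two claims. By Hölder's inequality, $\Lambda$ is convex. Together with $\Lambda(0)=0$ and $\Lambda(1)<0$, this gives the claims about $p^*$ and the sign. Finally, the solution of (8) is $w_\sigma=\mathbb E_\sigma\int_0^\infty\Phi(t,0)^Te_\ell\,dt$. ◇

### 5.2 Return times

In Sections 5.2 and 5.3 we assume statement (b) of Theorem 9. Fix $p\in(1,p^*)$ and put $\lambda=\max(1/2,1/p)<1$. The next lemma shows that $X$ and $Z_1$ relax geometrically, whatever the value of $Z_2$.

**Lemma 11.** *There are an integer $T\ge1$ and $\kappa\ge1$ such that $V(\xi)=1+|x|+\kappa z_1$ satisfies, from every initial state $\xi$,*

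$$\|V(\Xi(T))\|_p\le\tfrac12V(\xi)+C,\qquad\|N_r(T)+N_m(T)\|_p\le CV(\xi).\tag{9}$$

*Proof.* Using $\Lambda(p)<0$ and Lemma 4, choose $T$ such that $\||\Phi(T,0)|\|_p\le1/4$ from every mode and $\|Z_1(T)\|_p\le z_1/4+C$.

Given $\omega$, the $|x|$ initial families are independent and have uniformly bounded moments. Their total at time $T$ has mean $\Phi(T,0)x$. By the Marcinkiewicz–Zygmund inequality, its deviation from this mean has $L^p$ norm at most $C|x|^\lambda$.

The other families come from zeroth-order reactions or from points of the actuation measure in $[0,T]\times[0,k(z_1+N_r(T))]$. By Minkowski's inequality, they contribute at most $C(1+z_1)$ in $L^p$. Hence $\||X(T)|\|_p\le|x|/2+C_1(1+z_1)$ for some $C_1\ge1$. The first bound follows with $\kappa=4C_1$. Summing the measurements over the same families gives the second. ◇

Write $\Xi_n=\Xi(nT)$ and $V_n=V(\Xi_n)$. Fix a state $o$ with no molecules, and let $\tau=\min\{n\ge1:\Xi_n=o\}$.

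**Proposition 12.** *For every $\xi$, $\mathbb E_\xi\tau^p<\infty$.*

*Proof. A drift function.* By Lemma 10, the equation $(Q\varphi)_\sigma=m_0-w_\sigma^Tb_\sigma$ has a solution $\varphi$. With $\varepsilon=\delta/(2\mu)$, put

$$H(\xi)=z_2-z_1+\varepsilon z_1+\theta(w_\sigma^Tx+\varphi_\sigma).$$

This adapts to switching rates the combination $z_2+\theta w^Tx$ used in [7]. By (8), the generator $\mathcal L$ of $\Xi$ satisfies, for a suitable constant $M$,

$$\mathcal LH=-\frac\delta2+z_1\big(\theta k\,e_1^Tw_\sigma-\varepsilon\eta z_2\big)\le-\frac\delta2+Cz_11_{\{z_2<M\}} .\tag{10}$$

*One excursion.* Choose $R\ge1$ such that (9) gives $\|V_1\|_p\le\frac34V(\xi)$ outside $\mathcal K=\{V\le R\}$. Let $S=\min\{j\ge1:\Xi_j\in\mathcal K\}$. By induction, $\|V_j1_{\{S\ge j\}}\|_p\le C(3/4)^jV(\xi)$. Define

$$\Gamma:=\sum_{j=0}^SV_j+N_r(ST)+N_m(ST)+\int_0^{ST}Z_1(t)\,dt .$$

The interval $(jT,(j+1)T]$ contributes at most $CV_j$ to the last three terms in conditional $L^p$ norm. Summing over $j$ gives $\|\Gamma\|_p\le CV(\xi)$.

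We have $S\le\Gamma$. By (3), $|H(\Xi_j)-H(\xi)|\le C\Gamma$ for $j\le S$, and $Z_2\ge z_2-\Gamma$ on $[0,ST]$. Apply Dynkin's formula and (10) at time $(S\wedge j)T$, and let $j\to\infty$. This gives

$$\mathbb E_\xi H(\Xi_S)-H(\xi)\le-\frac{\delta T}{2}\mathbb E_\xi S+C\,\mathbb E_\xi[\Gamma;\Gamma>z_2-M].$$

Since $p>1$, the last term tends to zero as $z_2\to\infty$, uniformly on $\mathcal K$. So there is a finite set $\mathcal C\subset\mathcal K$, containing $o$, such that

$$\mathbb E_\xi\Big[H(\Xi_S)+\frac{\delta T}{4}S\Big]\le H(\xi)\qquad\text{for }\xi\in\mathcal K\setminus\mathcal C.\tag{11}$$

*Reaching $\mathcal C$.* Start from any $\xi$. Let $1\le S_1<S_2<\dots$ be the times of the visits to $\mathcal K$, and let $J$ be the first $n$ with $\Xi_{S_n}\in\mathcal C$. Put $U_n=H(\Xi_{S_n})+\delta TS_n/4$. Then $U_1\in L^p$. The increments $U_{n+1}-U_n$ have uniformly bounded conditional $p$-th moments, and by (11) they have nonpositive conditional means on $\{n<J\}$.

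Let $B_n$ be the martingale formed by the centred increments, with $B_1=0$. As $H$ is bounded below on $\mathcal K$,

$$\frac{\delta T}4S_{J\wedge n}\le C+U_1+B_{J\wedge n}.$$

We use Burkholder's inequalities [12]. For a martingale starting at zero with differences $D_i$, its $p$-th absolute moment is at most $C\,\mathbb E\sum|D_i|^p$ if $p\le2$. If $p>2$, one adds $C\,\mathbb E(\sum\mathbb E[D_i^2\mid\mathcal F_{i-1}])^{p/2}$. In both cases $\mathbb E|B_{J\wedge n}|^p\le C\,\mathbb E(J\wedge n)^{\lambda p}$. Since $J\wedge n\le S_{J\wedge n}$, we obtain

$$\|S_{J\wedge n}\|_p\le C\big(1+\|U_1\|_p+\|S_{J\wedge n}\|_p^\lambda\big).$$

The left side is finite and $\lambda<1$, so it is bounded in $n$. Hence the first visit to $\mathcal C$ at a positive time has a finite $p$-th moment, from every initial state.

*Reaching $o$.* Let $\tau_i$ be the time of the $i$-th such visit. By Lemma 5 and the irreducibility of $Q$, each visit is followed by $o$ with probability at least some $c>0$. Since $\mathcal C$ is finite,

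$$\|\tau\|_p\le\|\tau_1\|_p+\sum_{i\ge1}\|(\tau_{i+1}-\tau_i)1_{\{\tau>\tau_i\}}\|_p\le\|\tau_1\|_p+C\sum_{i\ge1}(1-c)^{(i-1)/p}<\infty .\qquad◇$$

### 5.3 Rates of convergence

We use the following case of a theorem of Tuominen and Tweedie [13]. Suppose a discrete-time chain on a countable set has a state $o$ with $P(o,o)>0$, and that $\mathbb E_\xi\tau^p<\infty$ for all $\xi$, where $p>1$. Then it has a unique invariant law $\Pi$, and $n^{p-1}\|P^n(\xi,\cdot)-\Pi\|_{TV}\to0$ for all $\xi$.

This applies to $(\Xi_n)$. By uniqueness, $\Pi$ is also invariant in continuous time. Put

$$\Delta_\xi(t):=\|\mathbb P_\xi(\Xi(t)\in\cdot)-\Pi\|_{TV},\qquad\operatorname{err}_\xi(t):=\mathbb E_\xi X_\ell(t)-\mu/\theta .$$

**Proposition 13.** *For every $\xi$ and every $\beta\in(0,p^*-1)$, $\Delta_\xi(t)=O(t^{-\beta})$. For any $\beta>0$, the bound $\Delta_\xi(t)=O(t^{-\beta})$ implies $\operatorname{err}_\xi(t)=O(t^{-\beta'})$ for all $\beta'<\beta$.*

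*Proof.* The first claim follows by taking $p=\beta+1$, since $\Delta_\xi$ is nonincreasing.

For the second, the stacked vectors $\mathbb E_\xi[X(t)1_{\{\sigma(t)=\sigma\}}]$ solve $\dot m=\mathcal A_1m+f(t)$, where

$$f_\sigma(t)=\mathbb E_\xi\big[(b_\sigma+ke_1Z_1(t))1_{\{\sigma(t)=\sigma\}}\big].$$

By Lemma 4 and Fatou's lemma, all moments of $Z_1$ are bounded in time and finite under $\Pi$. Hölder's inequality gives $|f(t)-f(\infty)|=O(\Delta_\xi(t)^{1-1/r})$ for every $r>1$. Since $\mathcal A_1$ is Hurwitz stable, $m(t)$ is within $O(t^{-\beta(1-1/r)})$ of a limit independent of $\xi$. Theorem 9 identifies the limiting mean output as $\mu/\theta$. ◇

The matching lower bound holds for the tracking error itself.

**Proposition 14.** *Suppose all species are accessible and observed, and $p^*<\infty$. Then there are no $\xi$ and $\beta>p^*-1$ such that $\operatorname{err}_\xi(t)=O(t^{-\beta})$.*

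*Proof.* Suppose there are. We may assume $\beta<p^*$. Choose $p$ with $\max(1,\beta)<p<p^*$, and use the corresponding chain $(\Xi_n)$.

*A renewal identity.* Let $h=z_2-z_1$. For $n\ge1$, define

$$a_n=\mathbb E_\xi[h(\Xi_n)-h(\Xi_{n-1})],\quad g_n=\mathbb E_\xi[h(\Xi_n)-h(\Xi_{n-1});\tau\ge n],\quad f_n=\mathbb P_\xi(\tau=n),$$

and set these sequences to zero at $n=0$. A superscript $o$ indicates a start from $o$. For $n\ge0$, put

$$r_n=\mathbb P_o(\tau>n),\qquad u_n=\mathbb E_o[h(\Xi_n);\tau>n].$$

Write $*$ for convolution. The strong Markov property gives $a=g+f*a^o$ and $a^o-f^o*a^o=g^o$. Take partial sums in the second identity. Since $h(o)=0$, the result is $r*a^o=u$. Therefore

$$f*u=r*(a-g).\tag{12}$$

*Fast tracking limits the windup.* By (3),

$$a_n=\theta\int_{(n-1)T}^{nT}\operatorname{err}_\xi(t)\,dt=O(n^{-\beta}).$$

By Proposition 12, $f_n$ and $r_n$ are $O(n^{-p})$. With $j=\lfloor n/2\rfloor$, (9) gives, from any initial state,

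$$\mathbb E[V_n;\tau>n]\le2^{-(n-j)}\mathbb EV_j+C\,\mathbb P(\tau>j)=O(n^{-p}).\tag{13}$$

By (9) and (13), $g_n=O(n^{-p})$. Since $h\ge-V$, the negative part $u_n^-$ is also $O(n^{-p})$.

Because $p>\max(1,\beta)$, the convolution of an $O(n^{-p})$ sequence with an $O(n^{-\beta})$ sequence is $O(n^{-\beta})$, as one sees by splitting the sum at $n/2$. So (12) gives $(f*u^+)_n=O(n^{-\beta})$. Some $f_j$ is positive, and hence $u_n^+=O(n^{-\beta})$. Using (13) once more, we obtain

$$\mathbb E_o[Z_2(nT);\tau>n]=O(n^{-\beta}).\tag{14}$$

*One family produces too much windup.* Fix a mode $\sigma$ and a species $i$. Since $i$ is accessible, $\mathbb P_o(\Xi_1=\xi')>0$ for some state $\xi'=(\sigma,x',z_1',z_2')$ with $x_i'\ge1$. Condition on this event and tag one $X_i$ molecule. Let $L_n$ be the number of measurements triggered by its family during $(T,nT]$. By (3),

$$Z_2(nT)\ge D_n:=L_n-z_1'-\big(N_r(nT)-N_r(T)\big).$$

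If $D_n>0$, then $\tau>n$. Indeed, at each time $jT$ with $1\le j\le n$, either the tagged family is alive, or $L_j=L_n$ and $Z_2(jT)\ge D_j\ge D_n>0$.

Move the time origin of the environment to $T$, and put $W_t=|\Phi(t,0)e_i|$. All species are observed, so $e_\ell^T\int_0^1e^{A^-s}ds\ge c\mathbf 1^T$. For $n\ge t+2$, it follows that

$$\mathbb E[L_n\mid\omega]\ge\theta\int_t^{t+1}e_\ell^T\Phi(s,0)e_i\,ds\ge cW_t .$$

Jensen's inequality given $\omega$, together with (14), yields

$$\mathbb E_\sigma(cW_t-Cn)^+\le\mathbb E D_n^+=O(n^{-\beta}),$$

uniformly in $t\le n-2$. By Markov's inequality, $\mathbb P_\sigma(W_t>s)=O(s^{-\beta-1})$, uniformly in $t\ge0$ and $s\ge C(t+2)$. By (2), $W_t\le Ce^{Ct}$. Integrating the tail gives

$$\mathbb E_\sigma W_t^{\beta+1}=O(t^{\beta+1})+O\Big(\int_1^{Ce^{Ct}}\frac{ds}s\Big)=O(t^{\beta+1}).$$

This holds for all $\sigma$ and $i$, so $\Lambda(\beta+1)\le0$. Since $\beta+1>p^*$, this contradicts Lemma 10. ◇

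### 5.4 Antithetic integral control in a Markov environment

**Theorem 15.** *Consider a unimolecular network with positive rates in a finite irreducible Markov environment, and suppose all species are accessible. For any $\mu,\theta,\eta,k>0$, the following are equivalent.*

*(a) The closed loop is ergodic and $\mathbb E_\pi|X|<\infty$.*

*(b) The chain $\Xi$ has an invariant law under which $X$ has a finite mean.*

*(c) The network is output-controllable, $\mathcal A_1$ is Hurwitz stable, and $\mu/\theta>\sum_\sigma\nu_\sigma w_\sigma^Tb_\sigma$.*

*(d) The network is output-controllable, and there are vectors $v_\sigma\in\mathbb R^d_{>0}$ such that*

$$v_\sigma^TA_\sigma+\sum_{\sigma'}q_{\sigma\sigma'}v_{\sigma'}^T+e_\ell^T<0\ \text{ for all }\sigma,\qquad\sum_\sigma\nu_\sigma v_\sigma^Tb_\sigma<\frac\mu\theta .\tag{15}$$

*When they hold, $\Delta_\xi(t)$ and $\operatorname{err}_\xi(t)$ are $O(t^{-\beta})$ for every $\xi$ and every $\beta<p^*-1$.*

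*If all species are also observed, the finite-mean conditions can be omitted from (a) and (b), and the four statements imply that, for every $\xi$,*

$$\limsup_{t\to\infty}\frac{\log|\mathbb E_\xi X_\ell(t)-\mu/\theta|}{\log t}=\limsup_{t\to\infty}\frac{\log\Delta_\xi(t)}{\log t}=1-p^* .\tag{16}$$

*Proof.* Theorem 9 and Lemma 10 show that (a) and (c) are equivalent. Under (a), $\pi_\omega$ depends only on the past, so the joint law of $(\sigma(0),Y(0))$ in the regime is invariant for $\Xi$. This gives (b).

Under (b), take a two-sided stationary version of $\Xi$, and let $\pi_\omega$ be the law of $Y(0)$ given the path of $\sigma$. This is a stationary regime. It depends only on the past, because the future of $\sigma$ is independent of the past of $\Xi$ given $\sigma(0)$. Proposition 6 then gives (c). Part (b) of that proposition also justifies omitting the finite-mean conditions when all species are observed.

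The first inequality in (15) implies that the Metzler matrix $\mathcal A_1$ is Hurwitz stable. Multiplying it by $-\mathcal A_1^{-1}\ge0$ gives $v_\sigma\ge w_\sigma$, so (d) implies (c). Conversely, under (c) choose a stacked vector $v'>0$ with $v'^T\mathcal A_1<0$. Then $v_\sigma=w_\sigma+\varepsilon v'_\sigma$ satisfies (15) for small $\varepsilon>0$.

The statements on rates follow from Propositions 13 and 14. ◇

Condition (15) is a linear program with $d$ variables per mode. It also handles interval uncertainty within each mode: a solution for upper bounds $A_\sigma^+,b_\sigma^+$ is a solution for all $A_\sigma\le A_\sigma^+$ and $b_\sigma\le b_\sigma^+$.

Suppose some $A_\sigma$ has a Frobenius eigenvalue $\lambda_\sigma>0$. Staying in that mode gives $\Lambda(p)\ge p\lambda_\sigma+q_{\sigma\sigma}$, so $p^*\le|q_{\sigma\sigma}|/\lambda_\sigma<\infty$. Under the hypotheses of (16), no choice of gains then gives exponential convergence, however rarely the mode is entered.

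## 6 Examples

In both examples the network is output-controllable, and all species are accessible and observed.

### 6.1 Open-loop ergodicity does not suffice

Take one species, with $X\to2X$ at rate $2$ and $\emptyset\to X$ at rate $b\ge0$, the latter reaction being absent if $b=0$. The reaction $X\to\emptyset$ has rate $3$ in mode 1 and rate $1$ in mode 2. The environment leaves mode 1 at rate $1$ and mode 2 at rate $q>1$. By the Feynman–Kac formula, $\Lambda(p)$ is the Frobenius eigenvalue of

$$\begin{bmatrix}-p-1&1\\ q&p-q\end{bmatrix}.$$

The determinant is $p(q-1-p)$, so $p^*=q-1$. Solving (8) shows that the closed loop is ergodic exactly when

$$q>2\qquad\text{and}\qquad\frac\mu\theta>\frac{b\,(q^2+q+2)}{(q+1)(q-2)} .$$

The tracking error then decays with exponent $q-2$, in the sense of (16).

For $b=0$, the open loop satisfies $\mathbb P(X(t)\ne0)\le x^p\,\mathbb E\Phi(t,0)^p$ for all $p\in(0,1]$. It therefore converges exponentially fast for every $q>1$. Yet for $1<q\le2$, the closed loop has no invariant law for any set-point or gains.

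### 6.2 Control of a network that is unstable in every mode

Take two species and $\ell=2$. Each is produced at rate $b>0$, replicates at rate $3$, and converts into the other at rate $1$. The species $X_i$ degrades at rate $1$ in mode $i$ and at rate $7$ in the other mode. Thus

$$A_1=\begin{bmatrix}1&1\\1&-5\end{bmatrix},\qquad A_2=\begin{bmatrix}-5&1\\1&1\end{bmatrix}.$$

Both matrices have the eigenvalue $\sqrt{10}-2>0$, so neither belongs to any family covered by the control theorems of [2].

Let the modes alternate at rate $q$. The model is invariant under exchanging both the species and the modes. On symmetric vectors, which include its Frobenius eigenvector, $\mathcal A_1$ acts as

$$\begin{bmatrix}1-q&1+q\\1+q&-5-q\end{bmatrix},$$

whose determinant is $2q-6$. By Theorem 15, for any $k,\eta>0$ the closed loop is ergodic exactly when

$$q>3\qquad\text{and}\qquad\frac\mu\theta>\frac{b\,(2q+3)}{2q-6},$$

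and in that case $\mathbb E X_2(t)\to\mu/\theta$.
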